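\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Monotone Risk Minimization Loses Half of the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the smallest noise sensitivity that is compatible with the
coherence of a risk measure. A portfolio of $N$ assets is selected by
minimizing a risk estimate built on $T$ Gaussian returns with arbitrary
volatility clustering. We prove that if the estimate is monotone in the
losses, then in the limit of large $N$ and $T$ the variance of the selected
portfolio exceeds the optimal one by a factor of at least $1/(1-2N/T)$. This
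is the Markowitz error for a time series half as long. No convexity is
assumed, so historical Value-at-Risk is covered. One explicit coherent risk
measure attains the bound at every $N/T<1/2$. At finite $N$ and $T$ we prove a
corresponding stochastic bound on each portfolio weight. We also show, for
general sign-symmetric returns, that the minimum-semivariance portfolio has
the law of the Markowitz portfolio computed on a random half of the days.
\end{abstract}

\maketitle

\section{Introduction}

An investor who selects a portfolio by minimizing an empirical risk measure
wants two things from that measure. It should obey the axioms of
coherence~\cite{artzner}, and the portfolio it selects should depend little on
the noise in the data. These two requirements are the starting point of the
replica study of Ciliberti and M\'ezard~\cite{cm}. The second one is usually
quantified by the ratio $q$ between the true standard deviation of the
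selected portfolio and that of the optimal one~\cite{pafka}. With $N$ assets,
$T$ observations and $N/T\to r$, variance minimization gives $q^2=1/(1-r)$.
The variance is not coherent. Expected Shortfall (ES) and max-loss are, but
simulations and replica computations show that they are much
noisier~\cite{kpn,ckm,ckp}, and their instability persists under volatility
clustering~\cite{cm}. It is also known that every coherent measure fails to
have a minimum on a sample that contains an apparent arbitrage~\cite{kvh}.
These results leave open how much of the estimation error is due to the
particular measures that were tried, and how much is imposed by the axioms.

In this paper we answer that question. We show that monotonicity alone, the
requirement that larger losses mean larger risk, forces
\begin{equation}
  q^2\ \ge\ \frac{1}{1-2r}-o(1) \label{eq:main}
\end{equation}
with high probability. The bound covers all coherent and convex risk measures,
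all expected utilities, and all quantiles. In particular it covers historical
Value-at-Risk (VaR), which was left out of refs.~\cite{kpn,vhk} because it is
not convex. It holds even if the investor knows the volatility of each day.
Conversely, the coherent measure
\begin{equation}
  \rho^*(\ell)=\min_v\Big\{v+\sqrt{\pi\,\E\,([\ell-v]^+)^2}\Big\},
  \label{eq:rhostar}
\end{equation}
applied to the empirical distribution of the losses divided by the daily
volatility, attains (\ref{eq:main}) at every $r<1/2$. Thus monotonicity costs
exactly half of the data, and the remaining axioms of coherence cost nothing
more.

Optimization over a family of criteria has been carried out in related
problems. Bean et al.~\cite{bean} found the best convex loss for
high-dimensional regression. Closest to our question, Zhou and Yuan~\cite{zy}
found the best spectral risk measure for fixed $N$ and $T\to\infty$, under an
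equality constraint on the sample mean return. Such a constraint is not
monotone in the losses, so their problem is not subject to our bound. Both
works start from an asymptotic formula for the error. For non-convex criteria,
replica symmetry may be broken and such formulas are hard to obtain, even for
sums of identical terms~\cite{ms,mz}. We use no formula of this kind. The
intuition is that the gradient of a monotone criterion has nonnegative
entries, and the squared correlation of a nonnegative vector with a long
Gaussian vector is at most about $1/2$. The proof replaces the gradient by a
comparison of global minima over two half-spaces of portfolios. It then
applies the Neyman--Pearson lemma, as in the classical bounds for
median-unbiased estimators~\cite{pfanzagl}.

Section~\ref{sec:setting} contains the model and the standard tools that we
need. Section~\ref{sec:semi} solves the semivariance problem exactly. The
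lower bounds are proved in section~\ref{sec:mono}, first at finite size, then
in the thermodynamic limit, and then in the presence of drifts and
non-Gaussian factors. Section~\ref{sec:coh} shows that (\ref{eq:rhostar}) is
optimal, and section~\ref{sec:concl} discusses the scope of the results.

\section{The general setting}\label{sec:setting}

A portfolio is a vector $w\in\R^N$, $N\ge2$, with $\one\cdot w=1$, where
$\one=(1,\dots,1)$. Short selling is allowed. Given the returns
$x_1,\dots,x_T\in\R^N$, its losses are $\ell_\tau(w)=-x_\tau\cdot w$. Unless
otherwise stated we use the model of ref.~\cite{cm} with a general covariance
matrix $\Sigma>0$:
\begin{equation}
  x_\tau=\sigma_\tau\,\Sigma^{1/2}z_\tau . \label{eq:model}
\end{equation}
The $z_\tau$ are independent standard Gaussian vectors. The volatilities
$\sigma_\tau>0$ are independent of the $z_\tau$ and otherwise have an arbitrary
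joint law. We condition on them throughout, and we call $x_\tau/\sigma_\tau$
the \emph{filtered} returns. Let $w^0$ be the portfolio that minimizes
$w\cdot\Sigma w$, and let $\sigma_0^2$ be the minimum. The noise sensitivity is
measured by
\[
  q(w)^2=w\cdot\Sigma w/\sigma_0^2 .
\]

Inequalities between vectors and the positive part $\ell^+$ are understood
coordinatewise. In particular $\ell<\ell'$ means $\ell_\tau<\ell'_\tau$ for all
$\tau$. A set $A$ is a \emph{lower set} if $\ell\le\ell'\in A$ implies
$\ell\in A$. The Euclidean norm is $|\cdot|$.

The investor minimizes $F(\ell(w))$ for some risk estimator $F:\R^T\to\R$. We
call $F$ \emph{monotone} if it is continuous and
\begin{equation}
  \ell<\ell'\quad\Longrightarrow\quad F(\ell)<F(\ell'). \label{eq:mono}
\end{equation}
By continuity, such an $F$ is nondecreasing. We call $F$ \emph{monetary} if it
is nondecreasing and $F(\ell+t\one)=F(\ell)+t$ for all real $t$. Monetary
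estimators are monotone, and they include historical VaR. A monetary estimator
is \emph{coherent} if it is also convex and positively homogeneous. We do not
require $F$ to treat the days symmetrically, and it may depend on $N$, $T$,
$\Sigma$ and the $\sigma_\tau$.

Put $n=N-1$ and write $w=w^0+\sigma_0Bb$ with $b\in\R^n$, where the columns of
$B$ form a basis of $\one^\perp$ and $B^{\sf T}\Sigma B=I$. Since $\Sigma w^0$
is proportional to $\one$,
\begin{equation}
  \ell_\tau(w)=\sigma_0\sigma_\tau\,(y+Zb)_\tau ,\qquad q(w)^2=1+|b|^2 ,
  \label{eq:reduced}
\end{equation}
where $X=(y,Z)$ is a $T\times(1+n)$ matrix of independent standard Gaussians.
Multiplying the coordinates by positive numbers preserves (\ref{eq:mono}). We
may therefore absorb the factors $\sigma_0\sigma_\tau$ into $F$ and study the
minimization of $F(y+Zb)$ over $b$. In these coordinates the value
$q^2=1/(1-2r)$ corresponds to
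\[
  |b|=s_*\equiv\sqrt{\frac{r}{1/2-r}} .
\]

We use three standard facts about the standard Gaussian measure $\gamma$. The
normal distribution function is denoted by $\Phi$.
\begin{itemize}
\item \emph{Shift inequality} (the Neyman--Pearson lemma). If
$\gamma(A)\ge1/2$ and $\xi\sim\gamma$, then
$\Pb(\xi+h\in A)\ge\Phi(-|h|)$ for every fixed vector $h$.
\item \emph{Concentration}~\cite{ledoux}. A $1$-Lipschitz function exceeds its
mean by $t$ with probability at most $e^{-t^2/2}$. If $\gamma(A)\ge p$, the
distance to $A$ exceeds $t+\sqrt{2\log(1/p)}$ with probability at most
$e^{-t^2/2}$.
\item \emph{Gordon's inequality}~\cite{gordon}, in the form of ref.~\cite{toh}.
Let $G$, $g$, $h$ have independent standard Gaussian entries, let $u,u'$ range
over two compact sets, and let $\psi$ be continuous. For every $t$,
\[
 \Pb\Big(\min_u\max_{u'}\,[u'\!\cdot Gu+\psi(u,u')]<t\Big)\le
 2\,\Pb\Big(\min_u\max_{u'}\,[\,|u|\,g\cdot u'+|u'|\,h\cdot u+\psi(u,u')]\le t\Big).
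\]
\end{itemize}

\section{Half-sample analysis: Semivariance}\label{sec:semi}

It is a common remark that the semivariance $|\ell^+|^2$ uses only about half
of the observations. The half that it uses depends on the portfolio, however,
and so is selected by the optimization. We show that this selection has no
effect on the law of the result. The argument is a sign-flip count of the kind
used by Wendel~\cite{wendel} and Cover~\cite{cover}, and in ref.~\cite{servan}
for the support of the solution of a random complementarity problem. It does
not need the model (\ref{eq:model}).

Suppose that $(x_1,\dots,x_T)$ has a density. For a set $S$ of at least $N-1$
days, let $w_S$ be the almost surely unique portfolio that minimizes
$\sum_{\tau\in S}\ell_\tau(w)^2$, and let $V_S$ be the minimum. This is the
Markowitz portfolio computed on $S$. Let $\cS$ be a \emph{random half} of the
days: each day is kept with probability $1/2$, independently of the other days
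and of the returns. Its size $K=|\cS|$ is binomial with parameters $T$ and
$1/2$.

\begin{theorem}\label{th:semi}
Assume that the density of $(x_1,\dots,x_T)$ is invariant under each of the $T$
reflections $x_\tau\mapsto-x_\tau$. Let $V=\min_w|\ell(w)^+|^2$. On $\{V>0\}$
the minimizer $w_{\rm sv}$ is almost surely unique, and for every Borel set $A$,
\[
  \Pb\big(V>0,\ (w_{\rm sv},V)\in A\big)
  =\Pb\big(K\ge N,\ (w_\cS,V_\cS)\in A\big).
\]
\end{theorem}

\begin{proof}
The minimum is attained, because $V$ is the squared distance between an affine
space and an orthant. Almost surely, $\one$ is not in the span of fewer than $N$
of the $x_\tau$. Also, almost surely $\ell_\tau(w_S)\ne0$ for all $\tau$ and all
$|S|\ge N$, since each of these quantities is a nonzero rational function of
the data.

For $|S|\ge N$ let $\mathcal E_S$ be the event that $\ell_\tau(w_S)$ is positive
for $\tau\in S$ and negative for $\tau\notin S$. On $\mathcal E_S$ the
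semivariance coincides near $w_S$ with the strictly convex function
$\sum_{\tau\in S}\ell_\tau^2$. By convexity $w_S$ is its unique global
minimizer, and $V=V_S>0$. In particular the events $\mathcal E_S$ are disjoint.

Conversely, let $V>0$, let $w$ be a minimizer and put
$S=\{\tau:\ell_\tau(w)>0\}$. Stationarity gives
$\sum_{\tau\in S}(x_\tau\cdot w)x_\tau=\lambda\one$. Taking the scalar product
with $w$ gives $\lambda=V>0$. Hence $|S|\ge N$, $w=w_S$, and $\mathcal E_S$
holds.

The pair $(w_S,V_S)$ is unchanged by the $2^T$ sign changes of the data, and
exactly one of them brings the data into $\mathcal E_S$. Therefore
$\Pb(\mathcal E_S,(w_S,V_S)\in A)=2^{-T}\Pb((w_S,V_S)\in A)$. Summing over $S$
proves the theorem.
\end{proof}

The hypothesis allows heavy tails. It also allows multivariate GARCH dynamics
with symmetric innovations, when the covariance is driven by the past products
$x_\tau x_\tau^{\sf T}$.

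In the coordinates (\ref{eq:reduced}), the Markowitz portfolio of $K\ge n$
filtered returns is a Gaussian least-squares fit. The classical laws are
\begin{equation}
  b_1\overset{d}{=}\frac{\xi_0}{\chi_{K-n+1}},\qquad
  |b|^2\overset{d}{=}\frac{\chi^2_n}{\chi^2_{K-n+1}},\qquad
  \text{residual sum of squares}\overset{d}{=}\chi^2_{K-n}.
  \label{eq:ls}
\end{equation}
Here $\xi_0$ is standard normal, numerators and denominators are independent,
and $\chi_j=0$ for $j\le0$. Theorem~\ref{th:semi} then gives
\begin{equation}
  \min_b|(y+Zb)^+|\overset{d}{=}\chi_{K-n}. \label{eq:chibar}
\end{equation}
If $n/T\to r\in(0,1/2)$, it also shows that the minimizer $b_{\rm sv}$ satisfies
\begin{equation}
  |b_{\rm sv}|\to s_*,\qquad T^{-1}|(y+Zb_{\rm sv})^+|^2\to 1/2-r
  \qquad\text{in probability.} \label{eq:svlimit}
\end{equation}

\section{Monotone risk measures}\label{sec:mono}

\subsection{The finite-size bound}

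We first compare an arbitrary monotone estimator with the half-sample Markowitz
portfolio, for one linear exposure $a\cdot w$ at a time. This may be a single
weight, or the total weight of a sector.

\begin{theorem}\label{th:finite}
In the model (\ref{eq:model}), let $w_\cS$ be the Markowitz portfolio of the
filtered returns on a random half of the days. For all $N$ and $T$, every
monotone $F$, every $a\in\R^N$ not proportional to $\one$, and every $t>0$,
\[
  \Pb\big(F\text{ has a minimizer }w\text{ with }|a\cdot(w-w^0)|<t\big)
  \le\Pb\big(K\ge N-1,\ |a\cdot(w_\cS-w^0)|<t\big).
\]
There is a monotone $F$ for which the two sides differ by at most
$2^{-T}\binom{T}{N-1}$, for all $a$ and $t$.
\end{theorem}

\begin{proof}
Choose $B$ so that $a\cdot(w-w^0)$ is a multiple of $b_1$. Write $Z=(z,Z')$ and
$b=(b_1,\beta)$, and condition on $Z'$. We will show that, for every $s>0$,
\begin{equation}
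  \Pb\big(\text{some minimizer has }|b_1|<s\mid Z'\big)\le1-2\,\E_g\Phi(-sd),
  \qquad d=\min_v|(g+Z'v)^+|, \label{eq:cond}
\end{equation}
where $g$ is an independent standard Gaussian vector. By (\ref{eq:chibar}) with
$n-1$ columns, $d$ has the law of $\chi_{K-n+1}$. The average of the right side
of (\ref{eq:cond}) is thus $\Pb(|\xi_0|<s\chi_{K-n+1})$, which by (\ref{eq:ls})
is the claimed bound.

If $Z'v<0$ for some $v$, there is no minimizer and (\ref{eq:cond}) is trivial.
Otherwise the range of $Z'$ can be separated from the open negative orthant.
This gives a vector $p\ge0$, $p\neq0$, with $Z'^{\sf T}p=0$, which we fix.

\emph{A lower set of measure at least $1/2$.} For $m,\zeta\in\R^T$, call
$F(m+u\zeta+Z'\beta)$ the value of the point $(u,\beta)$. One point \emph{beats}
another if its value is strictly smaller. Define
\[
  \cR_0(m)=\{\zeta:\ \text{every point with $u<0$ is beaten by some point with $u>0$}\}.
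\]
This is a Borel condition, since its negation is the projection of a closed set
along a $\sigma$-compact one. The set $\cR_0(m)$ has three properties.
\begin{enumerate}
\item[(i)] It is invariant under $\zeta\mapsto\lambda\zeta+Z'v$ for $\lambda>0$,
because such a map only relabels the points and preserves the sign of $u$.
\item[(ii)] It is a lower set. Indeed, lowering $\zeta$ cannot raise the values
with $u>0$ and cannot lower those with $u<0$.
\item[(iii)] The union $\cR_0(m)\cup-\cR_0(m)$ has full measure. Indeed, if
$-\zeta\notin\cR_0(m)$, then for the direction $\zeta$ some point with $u>0$ is
beaten by no point with $u<0$. By (\ref{eq:mono}),
$\zeta-\lambda\one\in\cR_0(m)$ for all $\lambda>0$. So each line parallel to
$\one$ has at most one point outside the union.
\end{enumerate}
Both $\zeta$ and $-\zeta$ can lie in $\cR_0(m)$ when the infimum is not attained.
We break this tie with $p$ and put
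\[
  \cR(m)=\{\zeta\in\cR_0(m):\ -\zeta\notin\cR_0(m)\ \text{ or }\ p\cdot\zeta<0\}.
\]
Since $p\ge0$ and $Z'^{\sf T}p=0$, the set $\cR(m)$ still satisfies (i) and
(ii). It satisfies (iii) because the hyperplane $p\cdot\zeta=0$ is null. Hence
$\gamma(\cR(m))\ge1/2$.

\emph{Two disjoint events.} Let
\[
  \mathcal A_+=\{z\in\cR(y+sz)\},\qquad \mathcal A_-=\{-z\in\cR(y-sz)\}.
\]
On $\mathcal A_+$, every $b$ with $b_1<s$ is beaten by one with $b_1>s$. On
$\mathcal A_-$, every $b$ with $b_1>-s$ is beaten by one with $b_1<-s$. Each
event excludes a minimizer with $|b_1|<s$, and they have the same probability.
They are disjoint. Indeed, $\mathcal A_-$ implies $-z\in\cR_0(y+sz)$, so together
with $\mathcal A_+$ it forces $p\cdot z<0$. Exchanging the roles of the two
events forces $p\cdot z>0$.

\emph{Their probability.} The vectors
\begin{equation}
  g=\frac{y+sz}{\sqrt{1+s^2}},\qquad \xi=\frac{z-sy}{\sqrt{1+s^2}}
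  \label{eq:rotate}
\end{equation}
are independent standard Gaussians, and $z=(\xi+sg)/\sqrt{1+s^2}$. Condition on
$g$, which fixes $\cR=\cR(y+sz)$. Let $v$ attain $d$ and put $h=(g+Z'v)^+$. By
(ii) and then (i),
\[
  \xi+sh\in\cR\ \Longrightarrow\ \xi+s(g+Z'v)\in\cR\ \Longrightarrow\ z\in\cR .
\]
The shift inequality gives $\Pb(\mathcal A_+\mid g,Z')\ge\Phi(-sd)$, and
(\ref{eq:cond}) follows.

For the last assertion, apply
$F(\ell)=|\ell^+|^2+\min(0,\max_\tau\ell_\tau)$ to the filtered losses. This $F$
is monotone, and on $\{V>0\}$ it agrees with the semivariance for all
portfolios. By Theorem~\ref{th:semi} the two sides differ by at most
$\Pb(K=N-1)$.
\end{proof}

For fixed $N$ and $T\to\infty$, it follows that a monotone rule with
asymptotically centered normal errors has at least twice the asymptotic
covariance of the filtered Markowitz rule.

\subsection{The thermodynamic limit}

Theorem~\ref{th:finite} controls one direction at a time. It does not prevent
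$q$ from being small on a fixed fraction of the samples, and for a general $F$
there is no reason for $q$ to be self-averaging. Our main result rules this out.

\begin{theorem}\label{th:main}
In the model (\ref{eq:model}), let $N/T\to r\in(0,1/2)$ and
$1\le Q<(1-2r)^{-1/2}$. There is $c=c(r,Q)>0$ such that, for all large $T$,
\[
  \sup_{F\ {\rm monotone}}\Pb\big(F\text{ has a minimizer }w\text{ with }q(w)\le Q\big)\le e^{-cT},
\]
uniformly in $\Sigma$ and in the volatilities.
\end{theorem}

We prove more: some portfolio does at least as well as all those with $q\le Q$,
even after paying a fee every day. Throughout this subsection
$n/T\to r\in(0,1/2)$ and $L=s_*+2$. No constant or threshold on $T$ depends on $F$.

\begin{proposition}\label{prop}
Let $0\le s<s_*$. There are $\eta,c>0$, depending only on $r$ and $s$, such that
for all large $T$ and every nondecreasing lower semicontinuous
$F:\R^T\to(-\infty,+\infty]$,
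\[
  \Pb\Big(\min_{|b|\le L+1}F(y+Zb+\eta\one)\le\min_{|b|\le s}F(y+Zb)\Big)\ge1-e^{-cT}.
\]
\end{proposition}

Theorem~\ref{th:main} follows from (\ref{eq:mono}) and (\ref{eq:reduced}) by
taking $s^2=Q^2-1$. To prove the proposition, we first treat monetary estimators
and obtain a gain with positive probability. We then amplify the probability,
and finally pass to a general $F$ through its level sets. For monetary $F$ write
\[
  M_t=M_t(X)=\min_{|b|\le t}F(y+Zb).
\]

\begin{lemma}\label{lem:gain}
Let $0<s_0<s_*$. There are $\eta_0,p_0>0$, depending only on $r$ and $s_0$, such
that $\Pb(M_L<M_{s_0}-\eta_0)\ge p_0$ for all large $T$ and every monetary $F$.
\end{lemma}

\begin{proof}
Fix $s_1\in(s_0,s_*)$ and choose $\mu>0$ so small that
\begin{equation}
  \omega\equiv\frac1{s_*}+\frac{\mu(2+L^2)}{\sqrt r}<\frac1{s_1}. \label{eq:omega}
\end{equation}
Put $\eta_0=\mu(s_1^2-s_0^2)/2$, $\mathcal I=\{M_L<M_{s_0}-\eta_0\}$ and
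$\theta=n^{-1/2}$. Let $\hat b$ minimize
\[
  H(b)=F(y+Zb)+\tfrac\mu2|b|^2\qquad\text{over }|b|\le L .
\]
We may take the law of $\hat b$ to be rotation invariant. To do so, start from
any measurable choice and replace it by $O\hat b(y,ZO)$, where $O$ is an
independent Haar orthogonal matrix. Off $\mathcal I$ we have
\[
  M_L+\tfrac\mu2|\hat b|^2\le H(\hat b)\le M_{s_0}+\tfrac\mu2s_0^2\le M_L+\tfrac\mu2s_1^2,
\]
so $|\hat b|\le s_1$. If $\Theta$ is uniform on the unit sphere of $\R^n$, it
follows that
\begin{equation}
  \Pb(\mathcal I^c,\ \hat b_1\ge\theta)\le\Pb(s_1\Theta_1\ge\theta)=\Phi(-1/s_1)+o(1).
  \label{eq:upper}
\end{equation}

We now adapt the proof of Theorem~\ref{th:finite} to the penalized problem.
Write $Z=(z,Z')$, $m=y+\theta z$ and $\nu=\sqrt{1+\theta^2}$, and define $g,\xi$
by (\ref{eq:rotate}) with $s=\theta$. Let $v=v(g,Z')$ minimize $|(g+Z'v)^+|$, and
put $h=(g+Z'v)^+$. By (\ref{eq:svlimit}), the event $\mathcal G=\{|v|\le L\}$ has
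probability $1-o(1)$, and $\theta|h|\to1/s_*$ in probability. Set
\[
  v'=\theta v/\nu,\qquad \kappa=\mu\theta(2+L^2),\qquad
  \zeta^*=(\xi+\theta h)/\nu+\kappa\one .
\]
Since $z=(\xi+\theta g)/\nu$,
\begin{equation}
  z+Z'v'\le\zeta^*-\kappa\one . \label{eq:dom}
\end{equation}
On the ball $\mathcal D=\{(u,\beta):u^2+|\beta|^2\le(L-1)^2\}$ define
\[
  H_\zeta(u,\beta)=F(m+u\zeta+Z'\beta)+\tfrac\mu2(\theta^2+u^2+|\beta|^2).
\]
Let $\cR$ be the closed set of those $\zeta$ for which $H_\zeta$ has a minimizer
over $\mathcal D$ with $u\ge0$. It depends only on $(g,Z')$. Since
$H_{-\zeta}(u,\beta)=H_\zeta(-u,\beta)$, we have $\cR\cup-\cR=\R^T$, and so
$\gamma(\nu\cR)\ge1/2$. The shift inequality, applied to $\xi$, gives
\begin{equation}
  \Pb(\zeta^*\in\cR)\ge\E\,\Phi\big(-\theta|h|-\nu\kappa\sqrt T\big)=\Phi(-\omega)+o(1).
  \label{eq:lower}
\end{equation}

We claim that for large $T$, on $\mathcal G\cap\mathcal I^c$, the condition
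$\zeta^*\in\cR$ implies $\hat b_1\ge\theta$. Consider the affine bijection
$\Psi(u,\beta)=(\theta+u,\ \beta+uv')$. On $\mathcal G$ we have
$|v'|\le\theta L\to0$. Hence for large $T$ the set $\Psi(\mathcal D)$ contains
the ball $|b|\le s_1$ and is contained in the ball $|b|\le L$. Moreover
\[
  y+Z\Psi(u,\beta)=m+u(z+Z'v')+Z'\beta .
\]
For $(u,\beta)\in\mathcal D$, the penalties in $H\circ\Psi$ and in $H_\zeta$
differ by
\[
  \tfrac\mu2\big|2\theta u+2u\,\beta\cdot v'+u^2|v'|^2\big|
  \le\mu\theta|u|\,(1+L^2+\theta L^3/2),
\]
which is less than $\kappa|u|$ when $u\ne0$ and $T$ is large. As $F$ is monetary,
(\ref{eq:dom}) shows that the $F$ term of $H\circ\Psi$ is at most that of
$H_{\zeta^*}$ minus $\kappa u$ when $u\ge0$. When $u<0$, it is at least that of
$H_{\zeta^*}$ plus $\kappa|u|$. Therefore, on $\mathcal D$,
\[
  H\circ\Psi\le H_{\zeta^*}\quad\text{for }u\ge0,\qquad
  H\circ\Psi> H_{\zeta^*}\quad\text{for }u<0 .
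\]
Write $\hat b=\Psi(\hat u,\hat\beta)$ with $(\hat u,\hat\beta)\in\mathcal D$, and
let $(u,\beta)$ be a minimizer of $H_{\zeta^*}$ with $u\ge0$. If $\hat u<0$, then
\[
  H(\hat b)>H_{\zeta^*}(\hat u,\hat\beta)\ge H_{\zeta^*}(u,\beta)\ge H(\Psi(u,\beta)),
\]
which contradicts the minimality of $\hat b$. This proves the claim.

Combining the claim with (\ref{eq:upper}) and (\ref{eq:lower}), we get
$\Pb(\mathcal I)\ge\Phi(-\omega)-\Phi(-1/s_1)-o(1)$, where the error term does
not depend on $F$. The limit is positive by (\ref{eq:omega}).
\end{proof}

A monetary estimator is Lipschitz in the maximum norm, but this is too weak for
concentration to give a small deviation of $M_t$. We use a property of Kashin
type~\cite{kashin}: a perturbation of the losses that is small in mean square can
be made uniformly small by a small change of portfolio.

\begin{lemma}\label{lem:hedge}
There are $C,c>0$, depending only on $r$, and for large $T$ a set $\mathcal K$ of
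matrices with $\Pb(X\in\mathcal K)\ge1-e^{-cT}$, such that the following holds.
Let $X\in\mathcal K$, and let $X'$ be within Frobenius distance $\delta\sqrt T$
of $X$. Then for every monetary $F$ and every $t\le L$,
\[
  M_{t+\eps}(X)\le M_t(X')+\eps,\qquad \eps=C(1+L)\delta .
\]
\end{lemma}

\begin{proof}
Let $P=\{p\in\R^T:|p|=1,\ \|p\|_1\le\delta_0\sqrt T\}$. For a standard Gaussian
vector $g$ and any $\lambda>0$,
\[
  \E\max_{p\in P}g\cdot p\le\lambda\delta_0\sqrt T+\sqrt{T\,\E\,([\,|g_1|-\lambda]^+)^2}.
\]
Choosing $\lambda$ large and then $\delta_0$ small makes this at most
$\sqrt{rT}/4$. Gordon's inequality compares $\min_{p\in P}|Z^{\sf T}p|$ with
$|h|-\max_{p\in P}g\cdot p$, where $h$ is standard Gaussian in $\R^n$. The latter
quantity is $\sqrt2$-Lipschitz, and its mean is at least $\sqrt{rT}/2$ for large
$T$. So the event $\mathcal K=\{\min_{p\in P}|Z^{\sf T}p|\ge\sqrt{rT}/4\}$ has
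probability at least $1-e^{-cT}$. With $C=\max(1/\delta_0,4/\sqrt r)$, on
$\mathcal K$ we have
\[
  \|p\|_1+|Z^{\sf T}p|\ge\sqrt T\,|p|/C\qquad\text{for all }p\in\R^T .
\]
The left side is the support function of the compact convex set
$\{e-Zb':\|e\|_\infty\le1,\ |b'|\le1\}$. That set therefore contains the
Euclidean ball of radius $\sqrt T/C$.

Now let $b$ attain $M_t(X')$. The vector $(X-X')\binom1b$ has norm at most
$(1+L)\delta\sqrt T$. It can thus be written as $e-Zb'$ with
$\|e\|_\infty\le\eps$ and $|b'|\le\eps$. Then
$y+Z(b+b')\le X'\binom1b+\eps\one$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Fix $s_0\in(s,s_*)$, take $\eta_0,p_0$ from Lemma~\ref{lem:gain}, and put
$\eta=\eta_0/3$. Choose $\delta>0$ so that the $\eps$ of Lemma~\ref{lem:hedge} is
at most $\min(1,s_0-s,\eta)$.

First let $F$ be monetary. Choose a number $a$ with
$\Pb(M_{s_0}>a)\le p_0/2\le\Pb(M_{s_0}\ge a)$. By Lemma~\ref{lem:gain}, the sets
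\[
  \Omega_1=\{M_L\le a-3\eta\},\qquad \Omega_2=\{M_{s_0}\ge a\}\cap\mathcal K
\]
both have probability at least $p_0/3$ for large $T$. By concentration, there is
$c_1=c_1(r,s)>0$ such that the following holds except with probability
$\eps_T=e^{-c_1T}$: the matrix $X$ lies in $\mathcal K$, and it is within distance
$\delta\sqrt T$ of some $X_1\in\Omega_1$ and of some $X_2\in\Omega_2$. We then
apply Lemma~\ref{lem:hedge} to the pairs $(X,X_1)$ and $(X_2,X)$. It gives
$M_{L+1}(X)\le M_L(X_1)+\eta$ and $M_{s_0}(X_2)\le M_s(X)+\eta$. Hence, for every
monetary $F$, there is a deterministic $a$ with
\begin{equation}
  \Pb\big(M_{L+1}\le a-2\eta\ \text{ and }\ M_s\ge a-\eta\big)\ge1-\eps_T .
  \label{eq:gap}
\end{equation}

Now let $F$ be general, and put
\[
  U=\min_{|b|\le s}F(y+Zb),\qquad U'=\min_{|b|\le L+1}F(y+Zb+\eta\one).
\]
Choose $\lambda\in(-\infty,+\infty]$ with
$\Pb(U<\lambda)\le2\eps_T\le\Pb(U\le\lambda)$. It suffices to prove that
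$\Pb(U'>\lambda)\le\eps_T$, for then $\Pb(U'>U)\le3\eps_T$.

The set $A=\{F\le\lambda\}$ is a nonempty closed lower set. If $A=\R^T$ there is
nothing to prove. Otherwise
\[
  F_A(\ell)=\min\{t:\ \ell-t\one\in A\}
\]
is finite and monetary, and $A=\{F_A\le0\}$. Apply (\ref{eq:gap}) to $F_A$. We
have $\Pb(M_s\le0)=\Pb(U\le\lambda)>\eps_T$, which forces $a\le\eta$. Thus
$M_{L+1}\le-\eta$ with probability at least $1-\eps_T$. This says that
$y+Zb+\eta\one\in A$ for some $|b|\le L+1$, that is, $U'\le\lambda$.
\end{proof}

Two consequences are immediate. Since the proposition allows the value
$+\infty$, Theorem~\ref{th:main} remains true if the loss vector is constrained
to a closed lower set. Examples are a VaR limit and a lower bound on the sample
mean return. Also, by a union bound, the conclusion holds simultaneously for any
$e^{cT/2}$ prescribed estimators, with probability at least $1-e^{-cT/2}$.
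Choosing among them after seeing the data does not help.

\subsection{Drifts and factors}

The exponential estimate lets us treat a more realistic market,
\begin{equation}
  x_\tau=d_\tau+\sigma_\tau\Sigma^{1/2}z_\tau . \label{eq:factor}
\end{equation}
The vectors $d_\tau$ lie in a fixed $k$-dimensional subspace $E$ that contains
$\one$. They represent expected returns and common factors. The process
$(d_\tau,\sigma_\tau)$ is independent of the $z_\tau$, and we condition on it. It
may be skewed, heavy tailed and serially correlated, and the volatility may be
driven by the factors.

The investor optimizes over a set $\mathcal W$ of portfolios with
$\mathcal W+E^\perp=\mathcal W$. This allows arbitrary constraints on the expected
return and on the factor exposures. Let $w^\flat$ minimize $q$ over $w+E^\perp$.
It has the same expected return and the same exposures as $w$, and the least
residual variance. The ratio $q(w)/q(w^\flat)$ thus measures risk that is pure
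estimation noise.

\begin{theorem}\label{th:factor}
In the model (\ref{eq:factor}), let $N/T\to r\in(0,1/2)$, $k=o(T/\log T)$ and
$1\le Q<(1-2r)^{-1/2}$. Suppose that for some constant $J>0$ we have
$|\Sigma^{-1/2}d_\tau|\le T^J\sigma_\tau$ for all $\tau$, and $q(w^\flat)\le T^J$
on $\mathcal W$. There is $c=c(r,Q)>0$ such that, for all large $T$ and every
monotone $F$, the probability that $F$ has a minimizer over $\mathcal W$ with
$q(w)\le Q\,q(w^\flat)$ is at most $e^{-cT}$.
\end{theorem}

\begin{proof}
Decompose $\Sigma^{1/2}w/\sigma_0$ along the orthogonal subspaces
$\Sigma^{-1/2}E$ and $\Sigma^{1/2}E^\perp$. Call the coordinates $\alpha\in\R^k$
and $b\in\R^{N-k}$. The constraints involve only $\alpha$, and
\[
  |\alpha|=q(w^\flat)\in[1,T^J],\qquad q(w)^2=|\alpha|^2+|b|^2 .
\]
After absorbing $\sigma_0\sigma_\tau$ into $F$, the loss vector is
$(\Delta+Y)\alpha+Zb$. Here $Y$ and $Z$ are independent standard Gaussian
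matrices, and $\Delta$ is a fixed matrix whose rows have norm at most $T^J$. With
probability at least $1-e^{-T}$, the rows of $Y$ have norm at most $T$.

Let $s=\sqrt{Q^2-1}<s'<s_*$, and take $\eta$ from Proposition~\ref{prop} for the
radius $s'$. The admissible $\alpha$ have a net of mesh $T^{-J-2}$ with at most
$(3T^{2J+2})^k=e^{o(T)}$ points. For each net point $\alpha_0$, apply the
proposition with $y=Y\alpha_0/|\alpha_0|$ to the function
$\ell\mapsto F(\Delta\alpha_0+|\alpha_0|(\ell-\frac\eta2\one))$. Outside an event
of exponentially small probability, every net point then has a $b'$ such that
\[
  F\big((\Delta+Y)\alpha_0+Zb'+\tfrac\eta2|\alpha_0|\one\big)\le
  F\big((\Delta+Y)\alpha_0+Zb-\tfrac\eta2|\alpha_0|\one\big)
  \quad\text{for all }|b|\le s'|\alpha_0| .
\]
Let $(\alpha,b)$ be admissible with $|b|\le s|\alpha|$, and let $\alpha_0$ be the
nearest net point. For large $T$ we have $|b|\le s'|\alpha_0|$ and
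$\|(\Delta+Y)(\alpha-\alpha_0)\|_\infty\le2/T<\eta|\alpha_0|/2$. By
(\ref{eq:mono}), $(\alpha,b')$ has strictly smaller risk than $(\alpha,b)$.
\end{proof}

\section{Optimal coherent risk measures}\label{sec:coh}

The semivariance attains (\ref{eq:main}), but it is not monetary. We now return
to the model (\ref{eq:model}) and show that the bound is attained within the
coherent class. The empirical version of (\ref{eq:rhostar}) is
\[
  \rho^*(\ell)=\min_v\Big\{v+\sqrt{\pi/T}\,|(\ell-v\one)^+|\Big\}
  =\max\Big\{p\cdot\ell:\ p\ge0,\ \one\cdot p=1,\ |p|\le\sqrt{\pi/T}\Big\}.
\]
The second form follows from the minimax theorem and shows that $\rho^*$ is
coherent. It belongs to Krokhmal's family of higher moment risk
measures~\cite{krokhmal}, and minimizing it is a second-order cone program.

We also consider the spectral risk measure~\cite{acerbi} with spectrum
$\phi(u)=\sqrt{2\pi}\,[\Phi^{-1}(u)]^+$:
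\[
  \rho_*(\ell)=\sum_{j=1}^Tp^*_j\,\ell_{(j)},\qquad
  p^*_j=\int_{(j-1)/T}^{j/T}\phi(u)\,du ,
\]
where $\ell_{(1)}\le\dots\le\ell_{(T)}$. Since $\phi$ is nondecreasing,
$\rho_*(\ell)$ is the maximum of $p\cdot\ell$ over the permutations $p$ of $p^*$.
We have $\int\phi=1$ and $\int\phi^2=\pi$. Hence $\rho_*$ is coherent,
$|p^*|\le\sqrt{\pi/T}$, and $\rho_*\le\rho^*$.

\begin{theorem}\label{th:opt}
In the model (\ref{eq:model}), let $N/T\to r\in(0,1/2)$. Let $\rho$ be any
coherent estimator with $\rho_*\le\rho\le\rho^*$, applied to the filtered losses
$\ell_\tau/\sigma_\tau$. For every $\eps>0$, with probability tending to one,
$\rho$ has a minimizer, and all its minimizers satisfy
$|q^2-1/(1-2r)|<\eps$.
\end{theorem}

\begin{proof}
By homogeneity we are minimizing $\rho(y+Zb)$. The lower bound on $q$ is
Theorem~\ref{th:main}. For the upper bound, fix $s>s_*$. Taking $v=0$ in $\rho^*$
and using (\ref{eq:svlimit}), we get
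\begin{equation}
  \rho(y+Zb_{\rm sv})\le\sqrt{\pi/T}\,|(y+Zb_{\rm sv})^+|\ \longrightarrow\ \sqrt{\pi(1/2-r)}
  \label{eq:inside}
\end{equation}
in probability. Also $|b_{\rm sv}|<s$ with probability tending to one.

On the sphere $|b|=s$ we use $\rho\ge\rho_*$ and apply Gordon's inequality
conditionally on $y$. Since $|p^*|\le\sqrt{\pi/T}$, it gives
\[
  \Pb\Big(\min_{|b|=s}\rho(y+Zb)<t\Big)\le
  2\,\Pb\Big(\rho_*(y+sg)-s\sqrt{\pi/T}\,|h|\le t\Big),
\]
where $g\in\R^T$ and $h\in\R^n$ are standard Gaussian. The empirical quantile
function of a Gaussian sample converges in $L^2(0,1)$. Therefore
\[
  \rho_*(y+sg)\to\sqrt{1+s^2}\int_0^1\phi\,\Phi^{-1}=\sqrt{\pi(1+s^2)/2},
\]
while $|h|/\sqrt T\to\sqrt r$. Up to an error that vanishes in probability, the
minimum on the sphere is thus at least $\sqrt{\pi(1+s^2)/2}-s\sqrt{\pi r}$.

By the Cauchy--Schwarz inequality,
\[
  \sqrt{1/2-r}+s\sqrt r\le\sqrt{(1+s^2)/2},
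\]
with equality only at $s=s_*$. So with probability tending to one, the minimum on
the sphere exceeds the value (\ref{eq:inside}) at an interior point. By convexity
the global minimum is then attained, and all minimizers satisfy $|b|<s$.
\end{proof}

When the volatility is constant no filtering is needed, and the optimal rule uses
no knowledge of $\Sigma$ or of $r$. When the volatility fluctuates, the rule of
Theorem~\ref{th:opt} uses the $\sigma_\tau$, as the estimators in
Theorem~\ref{th:main} are allowed to do.

\section{Conclusions}\label{sec:concl}

We have found the exact trade-off between coherence and noise sensitivity in the
Gaussian market with volatility clustering. The least value of $q^2$ that a
coherent risk measure can reach is $1/(1-2r)$. Giving up convexity, homogeneity
or translation equivariance does not lower it, as long as monotonicity is kept.
At $r=1/4$, for instance, the Markowitz portfolio has a standard deviation about
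$15\%$ above the optimum, while every monotone rule is at least $41\%$ above it.
Parametric estimates of VaR and ES can do better~\cite{vhk}, and our results show
that this is possible only because they are not monotone functions of the
observed losses.

The results have three limitations. The lower bounds use Gaussian innovations
$z_\tau$, although the half-sample identity does not. They do not cover penalties
or constraints on the individual weights, such as a ban on short selling, which
bring in prior information about the optimum. Finally, the finite-size comparison
concerns linear exposures. We do not know whether $q$ itself obeys a stochastic
bound like that of Theorem~\ref{th:finite} at every $N$ and $T$.

\end{document}
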